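# Approximating Banzhaf and Shapley–Shubik Power in Near-Linear Time in Hierarchical Voting Games with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical voting game, votes pass up a tree of committees. Randolph, Goktas, and Greenwald showed that the Banzhaf power index (BPI) of any monotone game of this kind factors along the tree. Their formula yields the BPI of all $n$ voters in $O(ndK2^K)$ arithmetic operations, where $d$ is the depth and $K$ is the branching factor. They asked whether something similar holds for the Shapley–Shubik power index (SSPI).

We give a deterministic algorithm that approximates both indices, for every voter, within a factor of $1\pm\varepsilon$. If every committee is a weighted voting game with positive integer weights at most $W$, it uses $n\cdot\mathrm{poly}(W,\log(n/\varepsilon))$ bit operations, whatever the quotas, the depth, and the branching factor. The guarantee covers voters with exponentially small power. Arbitrary monotone committees with at most $\kappa$ members can be included at the cost of a factor $2^\kappa\mathrm{poly}(\kappa)$, which is optimal up to the polynomial.

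## 1 Introduction

The rules of an election rarely make it obvious how much each vote counts. A power index answers this question with the probability that a given voter decides the outcome. The two standard choices are the Banzhaf power index (BPI) [3] and the Shapley–Shubik power index (SSPI) [20].

Large elections tend to run in tiers: citizens choose councils, councils choose delegates, and delegates pass laws. Randolph, Goktas, and Greenwald [18] model such systems as trees. Their main theorem expresses a voter's BPI as a product of extended Banzhaf indices (EBPI), one per tier. It holds even in unbalanced games, where a coalition and its complement may both lose or both win. The resulting algorithm takes $O(ndK2^K)$ operations on numbers of up to $n$ bits. They leave SSPI open.

The underlying identities, including one for SSPI, follow from Owen's work on multilinear extensions [14, 15], so the real question is the cost of evaluating them. For a Boolean function given as a decomposition tree of size $s\ge n$, Abramovich et al. [1] obtain all Banzhaf values in $O(s)$ operations and all Shapley values in $O(sn^2)$. Gauss–Legendre quadrature, recently applied to decision trees and product games [10, 13, 23], reduces the latter bound to $O(sn)$. Shorter quadrature rules [13] and sampling [2] come with additive guarantees, which say little about a voter whose power is tiny. For flat weighted games with quota $q$, Kakimura and Terai [9] compute SSPI in $O(nq\log q)$ operations. At a majority quota, this bound is again at least quadratic in $n$.

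**Contributions.** We approximate BPI and SSPI, for all voters and with *relative* error $\varepsilon$, in $n\cdot\mathrm{poly}(W,\log(n/\varepsilon))$ *bit* operations. This holds in every hierarchical weighted voting game with positive integer weights at most $W$ (Theorem 5). Under "one member, one vote" in every committee, the time is thus $n\cdot\mathrm{polylog}(n/\varepsilon)$, for any tree and any quotas. For the full class of games in [18], the time is $n2^K\mathrm{poly}(K,\log(n/\varepsilon))$.

For SSPI, we know of no earlier near-linear bound of this kind, even when $K=2$. For BPI with bounded $K$, near-linear time already follows from the gradient method of [1]. What is new for BPI is that the size of the weighted committees no longer matters.

| Method | Games | BPI | SSPI |
|---|---|---|---|
| [18] | hierarchical | $O(ndK2^K)$ | not treated |
| [1] with quadrature | decomposition trees | $O(s)$ | $O(sn)$ |
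| [9] | flat weighted | $O(n+q\log q)$ | $O(nq\log q)$ |
| Theorem 5 | hierarchical weighted | $n\,\mathrm{poly}(W,\log\frac n\varepsilon)$ | same as BPI |
| Theorem 5 | hierarchical | $n2^K\mathrm{poly}(K,\log\frac n\varepsilon)$ | same as BPI |

*Table 1: Run times for all voters. The first three rows count exact arithmetic operations. The last two count bit operations, at relative error $\varepsilon$.*

Some rounding is unavoidable in near-linear time, because the exact answers can have $\Omega(n^2)$ significant bits in total (Proposition 6). Our bounds are asymptotic: the polynomials have high degree, and we have not implemented the algorithm.

We borrow several ideas. The two passes are modeled on the fast multipole method [8] and are organized along heavy paths [21]. Sarpe et al. [19] also pass linear functionals down a tree, in exact computations for flat plurality votes. We prune measures by Carathéodory recombination [11]. Within a committee, we use exponential tilting as in [16], sparsity of the Fourier transform as in [6], and an exchange argument of the kind used for proximity in integer programming [7]. The main new step is Lemma 4, which serves all members of a large committee, at many voting probabilities, in time near-linear in the sum of the two input sizes rather than their product.

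Section 2 defines the games, and Section 3 defines the indices. Section 4 develops the algorithm, and Section 5 describes its limits. Proofs are in the supplementary material, after the references.

## 2 Voting Games

A **voting game** $(N,v)$ has a set $N$ of $n$ voters and a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $C$ **wins** if $v(C)=1$. A voter is **critical** if, given the other votes, changing its vote changes the outcome. The game is **weighted** if it is given by positive integer weights $w_i$ and an integer quota $q$, and $C$ wins exactly when $\sum_{i\in C}w_i\ge q$.

### 2.1 Hierarchical Voting Games

**Syntax.** As in [18], a **hierarchical voting game** is a rooted tree whose $n\ge2$ leaves are the voters. Each internal node $k$ carries a local voting game $(E_k,v_k)$ on its children $E_k$. We assume $|E_k|\ge2$, since a node with one child only copies it.

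A node is either **weighted**, with weights at most $W$ and any number of children, or **explicit**, with a truth table and at most $\kappa$ children. We put $W=1$ if there are no weighted nodes, and $\kappa=0$ if there are no explicit ones.

**Tree Nomenclature.** Let $n_k$ be the number of voters in the subtree of $k$. At each internal node, one child $j$ with the largest $n_j$ is called **heavy**, and the others are **light**. The edges to heavy children partition the tree into **heavy paths**, each ending at a voter. Any path down from the root meets at most $\log_2n$ light children.

**Semantics.** Given a coalition $C$, a leaf votes 1 if it lies in $C$, and 0 otherwise. An internal node $k$ applies $v_k$ to the set of its children that vote 1. The vote of the root is $v(C)$.

## 3 Banzhaf and Shapley–Shubik Power Indices

With $\Delta_i(C)=v(C\cup\{i\})-v(C)$, the two indices are
$$
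\mathrm{BPI}_i=\sum_{C\subseteq N\setminus\{i\}}\frac{\Delta_i(C)}{2^{n-1}},\qquad
\mathrm{SSPI}_i=\sum_{C\subseteq N\setminus\{i\}}\frac{|C|!\,(n-1-|C|)!}{n!}\,\Delta_i(C).
$$

Let $\sigma(\theta)=e^\theta/(1+e^\theta)$, and let the voters vote 1 independently with probability $\sigma(\theta)$. Write $P_k^y(\theta)$ for the probability that node $k$ votes $y$. Write $e_k(\theta)$ for the probability that $k$ is critical in its parent's local game. The EBPI of [18] is $e_k(0)$.

Given a measure $\mu$ on $\mathbb R$, assign $\mu$ to the root, and assign $\mu_j=e_j\mu_k$ to each child $j$ of $k$. Here $f\nu$ is the measure with density $f$ with respect to $\nu$. The following is a form of Owen's composition rule [14, 15].

**Lemma 1.** *The total mass of $\mu_i$ is $\mathrm{BPI}_i$ if $\mu$ is the unit mass at $0$. It is $\mathrm{SSPI}_i$ if $\mu$ is $\mu^{\mathrm{SS}}=\sigma(\theta)\sigma(-\theta)\,d\theta$.*

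The first statement is the identity of [18]. The second is an integral of a product, and does not split into local SSPIs. For example, take a three-member majority vote in which one member is chosen by another three-member majority vote. A voter in the lower committee has SSPI $\int_0^1(2p(1-p))^2\,dp=2/15$, whereas the local indices multiply to $1/9$. Our algorithm therefore passes functions and measures between tiers.

## 4 Extended Power Indices in Near-Linear Time

**Precision.** Fix an integer $B\ge\log_2n+10$, and put $\delta=2^{-B}$ and $R=2B$. A quantity is **small** if it is bounded by a fixed polynomial in $W$ and $B$. We write $\tilde O(x)$ for $x$ times a small quantity. An approximation $\tilde x$ of $x\ge0$ has **error** $\gamma$ if $e^{-\gamma}x\le\tilde x\le e^\gamma x$. Additive bounds are marked by the word "within."

Time means bit operations on a random access machine. Probabilities and masses are floating-point numbers of small length. Evaluation points and polynomial coefficients are dyadic rationals of small length.

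**Tables and sketches.** Let $\mathcal P_m$ be the set of functions
$$
f(\theta)=\sum_{s=0}^m c_s\,\sigma(\theta)^s\sigma(-\theta)^{m-s},\qquad c_s\ge0.
$$
It contains the probability of every event that depends on at most $m$ voters. We have $\mathcal P_m\subseteq\mathcal P_{m+1}$ and $\mathcal P_m\mathcal P_{m'}\subseteq\mathcal P_{m+m'}$. A nonzero member is positive everywhere.

The **cells of order $m$** are $16mR$ equal intervals that partition $[-R,R]$. A **table** of order $m$ and error $\gamma$ for $f\in\mathcal P_m$ gives, on each cell, a polynomial of degree at most $B$ that is within $\gamma$ of $\ln f$. If $f=0$, the table records that fact instead.

A **sketch** of order $m$ and error $\gamma$ for a measure $\nu$ is a nonnegative measure $\tilde\nu$ with finitely many atoms, all in $[-R,R]$, such that $\int f\,d\tilde\nu$ approximates $\int f\,d\nu$ with error $\gamma$ for every $f\in\mathcal P_m$. Sketches can be added. Multiplying a sketch of order $m+m'$ by $f\in\mathcal P_{m'}$ gives a sketch of order $m$ for $f\nu$.

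**Lemma 2.** *Let $1\le m\le n$.*

*(a) Given values of $f\in\mathcal P_m$ with error $\gamma\ge\delta$ at $\tilde O(m)$ prescribed points of $[-R,R]$, a table of order $m$ and error $O(B\gamma)$ can be computed in time $\tilde O(m)$.*

*(b) Given a measure with $M=\tilde O(n)$ atoms in $[-R,R]$, a sketch of order $m$ and error $O(\delta)$, supported on $O(mB^2)$ of those atoms, can be computed in time $\tilde O(M)$.*

*(c) A sketch of order $n$ and error $O(\delta)$ for $\mu^{\mathrm{SS}}$ can be computed in time $\tilde O(n)$.*

In words, a subgame with $m$ voters needs to exchange only $\tilde O(m)$ numbers with the rest of the game.

**Weighted nodes.** We cannot afford to visit all children of a large node at each of these points. The next lemma shows that a few aggregates suffice.

Let $J$ be a set of at most $n$ members with weights $w_j\in\{1,\dots,W\}$, and let the **class** $J_c$ consist of those with weight $c$. Their votes $X_j$ are independent, with $\Pr[X_j=1]=\sigma(g_j)$ and $|g_j|\le2nR$. Put $S=\sum_jw_jX_j$, and for real $\eta$ put
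$$
x_j(\eta)=\sigma(g_j+\eta),\qquad Z_j(\eta)=\mathbb E e^{\eta X_j}=\frac{1+e^{g_j+\eta}}{1+e^{g_j}}.
$$
A **query** $(c,\eta)$ of precision $b$ returns $\sum_{j\in J_c}\ln Z_j(\eta)$ and $\sum_{j\in J_c}x_j(\eta)^l$ for $0\le l\le b$, each within $2^{-b}$.

A **term** for class $c$ is a triple $(\alpha,\eta,H)$, where $\alpha>0$ and $H$ is a polynomial of small degree with $H(x_j(\eta))\ge1$ for all $j\in J_c$. Its **value at $j$** is $\alpha H(x_j(\eta))/Z_j(\eta)$.

**Lemma 3.** *For any integer $t$, the following can be computed in small time, using queries of a fixed small precision.*

*(a) $\Pr[S=t]$, $\Pr[S\ge t]$, and $\Pr[S<t]$, each with error $\delta$.*

*(b) For each class $c$, a small list of terms whose values at $j$ sum to $\Pr[S-cX_j=t]$ with error $\delta$, for all $j\in J_c$ simultaneously.*

In a hierarchy, each $g_j$ is a function of $\theta$. Up to negligible error, $x_j$ is then a polynomial on each of $\tilde O(n_j)$ rectangles in the $(\theta,\eta)$ plane. Range searching lets us both answer the queries and distribute the terms.

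**Lemma 4.** *Let $J$ be a set of children of a weighted node. Let $X_j$ be their votes, $S=\sum_{j\in J}w_jX_j$, and $m=\sum_{j\in J}n_j$. Suppose we have tables of order $n_j$ and error $\gamma\in[\delta,1/8]$ for all $P_j^0$ and $P_j^1$. After preprocessing in time $\tilde O(m)$, the following hold for every integer $t$.*

*(a) For any $\theta\in[-R,R]$, the probabilities $\Pr_\theta[S=t]$, $\Pr_\theta[S\ge t]$, and $\Pr_\theta[S<t]$ can be computed with error $O(n\gamma)$ in small time.*

*(b) Given a measure $\nu$ with $M=\tilde O(n)$ atoms in $[-R,R]$, sketches of order $n_j$ and error $O(n\gamma)$ for all the measures $\Pr_\theta[S-w_jX_j=t]\,\nu$, $j\in J$, can be computed in total time $\tilde O(m+M)$.*

We can now state the main result.

**Theorem 5.** *Consider a monotone hierarchical voting game with $n$ voters, balanced or not. Suppose each internal node is either weighted, with positive integer weights at most $W$, or explicit, with at most $\kappa$ children. Given $\varepsilon\in(0,1/2]$, a deterministic algorithm computes $\mathrm{BPI}_i$ and $\mathrm{SSPI}_i$ for all voters $i$, each up to a factor of $1\pm\varepsilon$, in*
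$$
n\cdot2^\kappa\cdot\mathrm{poly}\bigl(\kappa,W,\log(n/\varepsilon)\bigr)
$$
*bit operations. In particular, it outputs zero exactly for the voters with no power.*

To remove the dependence on depth, we work on a heavy path $k_1,\dots,k_{\ell+1}$, listed from the top down to its voter. Halve $\{1,\dots,\ell\}$ repeatedly, and call the resulting intervals **segments**.

For a segment $I=\{a,\dots,b\}$, let $m_I=n_{k_a}-n_{k_{b+1}}$. Let $A_I^{yz}(\theta)$ be the probability that $k_a$ votes $y$ when the vote of $k_{b+1}$ is fixed to $z$. Let $D_I=\prod_{s\in I}e_{k_{s+1}}$. These functions lie in $\mathcal P_{m_I}$.

The first pass builds tables from the bottom up. If $I$ has upper half $I'$ and lower half $I''$, and $I_0=\{1,\dots,\ell\}$, then
$$
A_I^{yz}=\sum_{u\in\{0,1\}}A_{I'}^{yu}A_{I''}^{uz},\qquad
D_I=D_{I'}D_{I''},\qquad
P_{k_1}^y=\sum_zA_{I_0}^{yz}P_{k_{\ell+1}}^z. \tag{1}
$$

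The second pass builds sketches from the top down. Define $\mu_I^z=P_{k_{b+1}}^z\mu_{k_a}$. For a light child $j$ of $k_s$, let $e_j^z$ be the probability that $j$ is critical at $k_s$ when the heavy child votes $z$. Then
$$
\mu_{I'}^y=\sum_zA_{I''}^{yz}\mu_I^z,\qquad
\mu_{I''}^z=D_{I'}\mu_I^z,\qquad
\mu_j=\sum_ze_j^z\mu_{\{s\}}^z. \tag{2}
$$
The voter at the end of the path has power $\int D_{I_0}\,d\mu_{k_1}$, where $D_{I_0}=1$ if $\ell=0$.

None of these formulas subtracts, so relative errors stay under control. When all nodes are weighted, a segment costs $\tilde O(m_I)$ in each pass, and the $m_I$ sum to $O(n\log^2n)$.

## 5 Limits

The restrictions in Theorem 5 cannot simply be dropped. Part (a) below restates known hardness results [12, 17], and the other parts are elementary.

**Proposition 6.**

*(a) Unless $\mathrm P=\mathrm{NP}$, the dependence on $W$ cannot be made polynomial in $\log W$, even for flat games and $\varepsilon=1/2$.*

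*(b) If $\kappa\ge3$ and $n\ge2\kappa$ is a multiple of $\kappa$, every deterministic algorithm with the guarantee of Theorem 5 reads $\Omega(n2^\kappa/\kappa^{3/2})$ truth-table entries on some input.*

*(c) There are games with $K=2$ and $W=1$ whose exact Banzhaf indices have $\Omega(n^2)$ significant binary digits in total.*

## 6 Conclusion

The tier-by-tier computation of BPI extends to SSPI. With small integer weights, both indices can be approximated to relative error in near-linear time, whatever the shape of the hierarchy. It remains to find the best dependence on $W$ and on $\log(1/\varepsilon)$, and to make the method practical. We have not treated ternary votes, the other extension proposed in [18].

# Supplementary Material

## A Proof of Lemma 1

Voter $i$ is critical exactly when every non-root node on its path to the root is critical in its parent's local game. These events depend on disjoint sets of voters, so they are independent. With $p=\sigma(\theta)$, the product of the $e_j(\theta)$ along the path is therefore
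$$
\sum_{C\subseteq N\setminus\{i\}}\Delta_i(C)\,p^{|C|}(1-p)^{n-1-|C|}.
$$
Setting $p=1/2$ gives BPI. For SSPI, use $d\mu^{\mathrm{SS}}=dp$ and $\int_0^1p^s(1-p)^{n-1-s}\,dp=s!\,(n-1-s)!/n!$. ∎

## B Proof of Lemma 2

**Smoothness.** Let $f\in\mathcal P_m$ be nonzero. Let $\theta_0$ be real and $z$ complex, with $|z|\le1/(8m)$. The ratio $f(\theta_0+z)/f(\theta_0)$ is a convex combination of the numbers
$$
e^{sz}\bigl(1+\sigma(\theta_0)(e^z-1)\bigr)^{-m},\qquad 0\le s\le m.
$$
Each has a logarithm of modulus at most $3m|z|\le3/8$. Hence
$$
|f(\theta_0+z)/f(\theta_0)-1|\le e^{3/8}-1<1/2. \tag{3}
$$
On the real line, $(\ln f)'$ is an average of the numbers $s-m\sigma(\theta)$, so $|(\ln f)'|\le m$.

A cell of order $m$ extends only $1/(16m)$ from its center. By (3) and Cauchy's estimates, Taylor polynomials of degree $B$ at the center have the following properties on the cell.

- The one for $\ln f$ is within $O(\delta)$ of $\ln f$.
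- The one for $f$, or for a quotient of two nonzero members of $\mathcal P_m$, has error $O(\delta)$. Divided by its value at the center, such a function lies in $[1/3,3]$, and its Taylor polynomial has coefficients of magnitude $(mR)^{O(B)}$ in powers of $\theta$.

We also need Carathéodory's argument with rounding.

**Lemma 7 (pruning).** *Suppose $M$ items have masses $\alpha_a>0$ and dyadic feature vectors $\phi_a\in\mathbb R^F$. Suppose $\log M$, $F$, all bit lengths, and a given number $b$ are small. In time $\tilde O(M)$ we can find masses $\alpha'_a\ge0$, at most $F+1$ of them nonzero, with the following property. Whenever $\|\zeta\|_1\le2^b$ and $\langle\zeta,\phi_a\rangle\ge1$ for all $a$, the sum $\sum\alpha'_a\langle\zeta,\phi_a\rangle$ approximates $\sum\alpha_a\langle\zeta,\phi_a\rangle$ with error $O(\delta)$.*

*Proof.* Scale the total mass to 1, and round the masses to multiples of $2^{-b'}$. While some $F+2$ items have positive mass, use exact elimination to find a nonzero vector $\xi$ supported on them with $\sum\xi_a=0$ and $\sum\xi_a\phi_a=0$. Subtract the largest multiple of $\xi$ that keeps the masses nonnegative, and round down again.

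Each round takes small time and removes an item. Only rounding changes $\sum\alpha_a\phi_a$, in total by $O(MF2^{-b'}\max_a\|\phi_a\|_\infty)$ per coordinate. A small $b'$ makes this at most $2^{-b}\delta$. The sum in the statement was at least 1, and it changes by at most $\delta$. Finally, undo the scaling. ∎

**(a)** If the given values are zero, then $f=0$. Otherwise, interpolate their logarithms at $B+1$ Chebyshev points in each cell. This interpolation operator has sup-norm $O(\log B)$ [22, Theorem 15.2]. Comparing with the Taylor polynomial shows that the result is within $O(B\gamma)$ of $\ln f$. It suffices to evaluate $f$ at dyadic points within $\delta/m$ of the Chebyshev points, since $|(\ln f)'|\le m$. Round the coefficients to within $\delta R^{-B}/(B+1)$.

**(b)** Apply Lemma 7 in each occupied cell of order $m$, with features $1,\theta,\dots,\theta^B$. By smoothness, every nonzero $f\in\mathcal P_m$ agrees there, with error $O(\delta)$, with a positive multiple of some $\langle\zeta,\phi_a\rangle$ that meets the conditions of Lemma 7. Round the remaining masses to $O(B)$ significant bits.

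**(c)** Regard $f\in\mathcal P_n$ as a function of $p$, and let $\tau=\sigma(-R)<1/(4n)$. The function $f(p)/(1-p)^n$ is nondecreasing. If $L$ is its value at $\tau$, then $f\le L$ on $[0,\tau]$ and $f\ge L/2$ on $[1/(4n),1/(2n)]$. Thus
$$
\int_0^\tau f\,dp\le8n\tau\int_0^1f\,dp.
$$
The other end is symmetric. Since $16n\tau\le\delta$, restricting to $[-R,R]$ costs error $O(\delta)$.

Now $f(\theta)\sigma(\theta)\sigma(-\theta)$ lies in $\mathcal P_{n+2}$. On each cell of order $n+2$, use the $B$-point Gauss–Legendre rule. It has positive weights and is exact in degree $B$, so by smoothness its error is $O(\delta)$. The nodes and weights of one rule can be computed in small time. Rounding the nodes to within $\delta/n$ adds error $O(\delta)$. ∎

## C Proof of Lemma 3

**Sums of independent bits.** Let $Y$ be a sum of at most $n$ independent bits, with mean $\bar Y$ and variance $V$. Put $\rho=1/(4(n+1)^2)$. We use four facts.

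- **(F1)** The mass function of $Y$ is log-concave on an interval, by Newton's inequalities. Every mode is within 1 of $\bar Y$ [5].
- **(F2)** $\mathbb Ee^{\lambda(Y-\bar Y)}\le\exp(V\lambda^2e^{|\lambda|})$, and Bernstein's inequality gives $\Pr[|Y-\bar Y|\ge x]\le2\exp(-x^2/(2V+x))$.
- **(F3)** $|\mathbb Ee^{\mathrm i\tau Y}|\le e^{-V\tau^2/5}$ for $|\tau|\le\pi$. This follows from $|1-p+pe^{\mathrm i\tau}|^2=1-4p(1-p)\sin^2(\tau/2)$.
- **(F4)** Let $s$ be an integer. If $|s-\bar Y|\le3/4$, then $\Pr[Y=s]\ge\rho$. If $|s-\bar Y|\le V/2$, then $\Pr[Y=s]\ge\rho e^{-|s-\bar Y|}$.

For the first part of (F4), suppose some mode is at least $s$; the other case is symmetric. By unimodality,
$$
\tfrac14\le\mathbb E(s+1-Y)\le\sum_{u=0}^s(s+1-u)\Pr[Y=u]\le(n+1)^2\Pr[Y=s].
$$
For the second part, reweight the distribution by $e^{\lambda Y}$, which keeps the bits independent. The derivative of the new mean in $\lambda$ is the new variance, which is at least $Ve^{-|\lambda|}$. So the new mean equals $s$ for some $|\lambda|\le1$. The first part and Jensen's inequality give $\Pr[Y=s]\ge\rho\,\mathbb Ee^{\lambda(Y-s)}\ge\rho e^{-|s-\bar Y|}$.

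**Conventions.** Ignore empty classes, and let $Y_c=\sum_{j\in J_c}X_j$. We prove (a) and (b) together. Primed quantities, such as $Y'_c$ and $S'$, are computed with at most one member $j$ left out.

The **tilt** by $\eta$ reweights the distribution by $e^{\eta S}$. We denote it by $\Pr_*$ and $\mathbb E_*$. Under it, the votes are independent with probabilities $x_j=x_j(w_j\eta)$.

The tilted means of $S$ and of each $Y_c$ are increasing and $W^2n$-Lipschitz in $\eta$. They are within $1/16$ of their extreme values at $\eta=\pm(2nR+\ln(16Wn))$. So bisection, with a small number of queries, brings any one of them within $1/4$ of any target between its extremes.

Every step below remains valid when $B$ is replaced by a larger small number. It therefore suffices to obtain error $O(W\delta)$.

**Step 1: additive estimates.** Fix a tilt and a nonempty set $\mathcal C$ of classes, and let $U'=\sum_{c\in\mathcal C}cY'_c$. Let $\varphi:\mathbb Z\to[0,1]$ be a geometric sequence on some interval and zero elsewhere. We claim that, for any small $\beta\ge W+B$, we can estimate $\mathbb E_*\varphi(U')$ within $2^{-\beta}$ in small time. If $j$ is left out, the estimate is a polynomial in $x_j$ of small degree, whose coefficients depend on $j$ only through its class.

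From the first two power sums, compute an integer $y_c$ within 1 of $\mathbb E_*Y_c$, and a number $V_c$ that exceeds $\mathrm{Var}_*Y_c$ by between 1 and 2. Then $Y'_c$ has tilted mean within 2 of $y_c$, and tilted variance in $[V_c-3,V_c]$.

We first estimate $\mathbb E_*e^{\mathrm i\tau Y'_c}$ within $2^{-\beta'}$, for $|\tau|\le\pi$ and small $\beta'\ge\beta$. If $V_c\tau^2\ge10\beta'$, then zero will do, by (F3). Otherwise, $\xi=\tau(Y'_c-y_c)$ satisfies $\mathbb E_*e^{2|\xi|}\le e^{O(\beta')}$, by (F2). Moreover,
$$
\Bigl|e^{\mathrm i\xi}-\sum_{l<r}\frac{(\mathrm i\xi)^l}{l!}\Bigr|\le\frac{|\xi|^r}{r!}\le2^{-r}e^{2|\xi|}.
$$
So it suffices to know $\mathbb E_*\binom{Y'_c}{l}$ for $l<r=O(\beta')$.

Now $\mathbb E_*\binom{Y_c}{l}$ is the $l$-th elementary symmetric function of the $x_j$, $j\in J_c$. Newton's identities recover it from the power sums. Dividing the generating polynomial by the factor of $j$ gives
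$$
\mathbb E_*\binom{Y_c-X_j}{l}=\sum_{a=0}^l(-x_j)^a\,\mathbb E_*\binom{Y_c}{l-a}.
$$
These computations magnify additive inaccuracies by at most $(nr)^{O(r)}$, so a small query precision suffices.

Next we invert the Fourier transform. Let $V=V_{c^*}$ be the largest $V_c$ with $c\in\mathcal C$. By (F2) and a union bound, there is a window of $T=\Theta(W^2\beta\sqrt V)$ consecutive integers around $\sum_{\mathcal C}cy_c$ that $U'$ leaves with probability at most $2^{-\beta-2}$.

Replace $\varphi$ by the $T$-periodic function that agrees with it on this window. Its discrete Fourier coefficients $\hat\varphi_a$ have modulus at most 1. Each is a geometric sum, computable in small time by repeated doubling. Thus $\mathbb E_*\varphi(U')$ is within $2^{-\beta-2}$ of
$$
\sum_{a=0}^{T-1}\hat\varphi_a\prod_{c\in\mathcal C}\mathbb E_*e^{2\pi\mathrm i\,acY'_c/T}.
$$
Take $\beta'=\beta+O(\log(WT))$. The factor of $c^*$ has modulus at most $2^{-\beta'}$ unless $ac^*/T$ is within $O(\sqrt{\beta'/V})$ of an integer. This leaves $O(W+T\sqrt{\beta'/V})$ values of $a$, a small number, and they are easy to list. Estimate their factors as above and take the real part of the sum. This proves the claim.

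To undo the tilt, use
$$
\Pr[U'=u]=e^{-\eta u}\,{\Pr}_*[U'=u]\prod_{i\text{ counted in }U'}Z_i(w_i\eta). \tag{4}
$$
Queries give the full product, and leaving out $j$ divides it by $Z_j(w_j\eta)$. We obtain the following rule.

> **(R)** Suppose $\Pr_*[U'=u]\ge2^{-\beta_0}$ for a small $\beta_0$. If nobody is left out, we can compute $\Pr[U'=u]$ with error $\delta$. If the bound holds for each left-out $j\in J_c$, we can compute one term whose value at each such $j$ is $\Pr[U'=u]$, with error $\delta$.

For the term, multiply the polynomial by $2^{\beta_0+1}$, so that its values are at least 1, and compensate in $\alpha$.

**Step 2: one class.** For $0\le s<|J_c|$, choose a tilt with $|\mathbb E_*Y_c-s-\frac12|\le\frac14$. By (F4), the events $Y_c=s$, $Y_c=s+1$, and $Y_c-X_j=s$ all have tilted probability at least $\rho$. So (R), with $\mathcal C=\{c\}$, gives any nonzero value of $\Pr[Y'_c=s]$. The remaining values are zero because $s$ is out of range.

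**Step 3: point probabilities.** With several weights, divisibility can make $S'=t$ extremely unlikely even after tilting. We therefore separate the classes by variance.

Assume $0\le t\le\sum w_j$, and choose a tilt with $|\mathbb E_*S-t|\le1$. Let $s_c^0$ be a tilted mode of $Y'_c$. By (F1),
$$
|s_c^0-y_c|\le3,\qquad\Bigl|\sum_ccy_c-t\Bigr|\le2W^2,\qquad\Bigl|\sum_ccs_c^0-t\Bigr|\le5W^2. \tag{5}
$$
Let $\Lambda=C_0(W^3+WB)$ for a large integer constant $C_0$. Call class $c$ **narrow** if $V_c\le\Lambda^4$, and **wide** otherwise.

*Claim. If $S'=t$ is possible, then conditional on it, with probability at least $1-\delta$, every narrow class has $|Y'_c-y_c|\le\Lambda^3$.*

The conditional distribution does not depend on the tilt, so we argue under $\Pr_*$. Let $(s_c)$ be a possible vector of counts with $\sum cs_c=t$. While there are classes with $s_c\ge s_c^0+W$ and $s_{c'}\le s_{c'}^0-W$, lower $s_c$ by $c'$ and raise $s_{c'}$ by $c$. This keeps the total. It moves both coordinates toward their modes without crossing them, so no factor of the probability decreases.

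At the end, either all deviations from the modes exceed $-W$, or all are below $W$. By (5), they then all have absolute value at most $6W^3$.

Suppose that a narrow class $c$ initially violated the bound in the claim. Let $a$ and $a'$ be its initial and final deviations from $s_c^0$. Then $s_c^0+a-a'$ is at least $\Lambda^3/2$ from the mean. Log-concavity and (F2) give
$$
\frac{\Pr_*[Y'_c=s_c^0+a]}{\Pr_*[Y'_c=s_c^0+a']}
\le\frac{\Pr_*[Y'_c=s_c^0+a-a']}{\Pr_*[Y'_c=s_c^0]}
\le2(n+1)e^{-\Lambda^2/12}.
$$
The final vector has probability at most $\Pr_*[S'=t]$, and there are at most $(n+1)^W$ initial vectors. The conditional probability of a violation is thus at most $2(n+1)^{W+1}e^{-\Lambda^2/12}\le\delta$. This proves the claim.

Let $U'$ be the weighted total of the wide classes. If there are none, then $U'=0$. Otherwise, by the claim and (5), we only need values $u$ of $U'$ that are multiples of the greatest common divisor of the wide weights and satisfy
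$$
\Bigl|u-\sum_{c\text{ wide}}cy_c\Bigr|\le2W^2\Lambda^3.
$$
Each such $u$ equals $\sum_{c\text{ wide}}c(y_c+a_c)$ for some integers with $|a_c|\le3W^2\Lambda^3$. To see this, take any integer solution, reduce all but one of the $a_c$ modulo the remaining weight, and adjust the remaining coefficient.

Since $3W^2\Lambda^3+2\le(\Lambda^4-3)/2$, the second part of (F4) applies to each $y_c+a_c$. It gives $\Pr_*[U'=u]\ge(\rho e^{-\Lambda^4})^W$. So (R) yields $\Pr[U'=u]$ for each needed $u$.

Step 2 yields $\Pr[Y'_c=s]$ for narrow $c$ and $|s-y_c|\le\Lambda^3$. We now have at most $W+1$ lists of untilted probabilities, each supported on an interval of small length. Direct convolution uses no subtraction, and gives $\Pr[S=t]$ with error $O(W\delta)$.

If $j$ is left out, one list consists of terms and the others of numbers. The same convolution is then a nonnegative combination of a small number of terms. Dropping those with coefficient zero proves (b).

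**Step 4: tails.** Assume $1\le t\le\sum w_j$, as the other cases are trivial. Choose a tilt with $|\mathbb E_*S-t+\frac12|\le\frac14$. Since $0\le S\le Wn$, both $\Pr_*[S\ge t]$ and $\Pr_*[S<t]$ are at least $1/(4Wn)$.

Suppose $\eta\ge0$; the other case is the mirror image. Then $\Pr[S<t]\ge\Pr_*[S<t]\ge1/(4Wn)$. So it suffices to compute $\Pr[S\ge t]$ with error $O(\delta/(Wn))$ and subtract it from 1. By (4), this amounts to computing $\mathbb E_*\varphi(S)$ with such an error, where $\varphi(u)=e^{-\eta(u-t)}$ for $u\ge t$ and $\varphi(u)=0$ otherwise.

Some vector of counts with total at least $t$ has tilted probability at least $\rho'=1/(4Wn(n+1)^W)$. While its total exceeds $t+5W^2$, some coordinate exceeds its mode, by (5). Lowering that coordinate by one keeps the total at least $t$ and does not lower the probability. Hence
$$
\mathbb E_*\varphi(S)\ge\rho'e^{-5W^2\eta}.
$$
If $\eta\le1$, Step 1 now gives the required relative accuracy.

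If $\eta>1$, the values $S>t+5W^2+\Lambda$ contribute a fraction at most $e^{-\Lambda}/\rho'\le\delta/(Wn)$ of the tail. We sum $\Pr[S=u]$ over the remaining $u\ge t$, running Step 3 at higher precision. ∎

## D Proof of Lemma 4

Let $\tilde g_j(\theta)$ be the table of $P_j^1$ minus the table of $P_j^0$. It is within $2\gamma$ of $\ln(P_j^1/P_j^0)$. Both probabilities are at least $\sigma(-R)^n$, so $|\tilde g_j|\le2nR$.

We apply Lemma 3 with $g_j=\tilde g_j(\theta)$, treating these numbers as exact. Since $\ln\sigma$ is 1-Lipschitz, this changes the probability of any event by error at most $2n\gamma$.

We use planar range trees [4]. For $M$ points, one can build in time $M\,\mathrm{polylog}(M)$, counting comparisons, a family of **canonical sets** of total size $O(M\log^2M)$. The points in any axis-parallel rectangle form a disjoint union of $O(\log^2M)$ canonical sets, which can be found with $O(\log^2M)$ comparisons.

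**Rectangles.** Fix a small $b$. On each cell of order $n_j$, the function $\tilde g_j$ stays within 2 of some integer $h$. This follows from $|(\ln P_j^y)'|\le n_j$ and $\gamma\le1/8$. Cut the strip over this cell into four rectangles, at $\eta+h=-(b+2)$, $0$, and $b+2$. Put $u=\tilde g_j(\theta)+\eta$.

On each rectangle, we approximate $\sigma(u)$ and $\ln(1+e^u)$ within $2^{-b}$ by polynomials in $u$.

- On the lowest rectangle, use $0$ and $0$.
- On the highest rectangle, use $1$ and $u$.
- On the middle two, $|u|\le b+4$, and we use Chebyshev interpolants of degree $O(b^2)$.

For the last item, recall that interpolation of degree $r$ is accurate within $4A\varrho^{-r}/(\varrho-1)$ for a function that is analytic and bounded by $A$ in the Bernstein ellipse with parameter $\varrho$ [22, Theorem 8.2]. Our functions are analytic and $O(1+|u|)$ for $|\mathrm{Im}\,u|\le1$. So we may take $\varrho=1+1/(b+4)$ and $A=O(b)$.

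Substituting for $u$ gives polynomials in $(\theta,\eta)$ with small degree and small coefficient length. Child $j$ has $\tilde O(n_j)$ rectangles.

**(a)** A query asks for sums over $j\in J_c$ of $\sigma(u)^l$ and of $\ln(1+e^u)$, the latter at both $\eta$ and $0$. Take $b$ sufficiently larger than the query precision. It then suffices to sum, over all rectangles of the class that contain $(\theta,\eta)$, the polynomials above and their required powers.

Each rectangle is a signed sum of at most four quadrants. Store the corners in a range tree. In each canonical set, store the exact signed sums of the coefficient vectors, in the common basis $\theta^i\eta^{i'}$. This takes time $\tilde O(m)$. A query is now answered in small time, by adding $O(\log^2(mR))$ stored vectors and evaluating the resulting polynomials. Apply Lemma 3(a).

**(b)** Treat each class separately. Run Lemma 3(b) at each atom of $\nu$, and multiply each coefficient $\alpha$ by the mass of the atom. This gives $\tilde O(M)$ items $(\alpha_a,\theta_a,\eta_a,H_a)$. For each $j$ in the class and each nonzero $f\in\mathcal P_{n_j}$, we must preserve
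$$
\sum_a\alpha_a\frac{H_a(x)}{Z}f(\theta_a), \tag{6}
$$
where $x=x_j(\eta_a)$ and $Z=Z_j(\eta_a)$ are taken at $\theta_a$.

Build the rectangles again, with a new small $b$. Choose it so that changing $x\in[0,1]$ by $2^{-b}$ changes $H_a(x)(1-x)$ and $H_a(x)x$ by at most $\delta$, for every $a$. We use the identities
$$
\frac1Z=\frac{1-x}{\sigma(-\tilde g_j)}=e^{-\eta_a}\frac{x}{\sigma(\tilde g_j)}.
$$

Consider one of the two lower rectangles $Q$ over a cell of $j$. There $1-x\ge\sigma(-2)$, and a summand of (6) equals
$$
\alpha_a\cdot H_a(x)(1-x)\cdot\frac{f(\theta_a)}{\sigma(-\tilde g_j(\theta_a))}.
$$
For the analysis, make three replacements:

1. Replace $x$ by its polynomial on $Q$. This costs error $O(\delta)$, because $H_a(x)(1-x)\ge\sigma(-2)$.
2. Replace the denominator by $P_j^0(\theta_a)$. This costs error $2\gamma$.
3. Replace $f/P_j^0$ by its Taylor polynomial from Section B. This costs error $O(\delta)$.

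The summand becomes $L\alpha_a\langle\zeta,\phi_a\rangle$. Here $\phi_a$ lists the products of the coefficients of $H_a$ with the monomials $\theta_a^i\eta_a^{i'}$, up to a fixed small degree. The number $L$ is one hundredth of the value of $f/P_j^0$ at the center of the cell. The vector $\zeta$ depends only on $j$, $Q$, and $f$. By the bounds above and in Section B, $\langle\zeta,\phi_a\rangle\ge1$ for all items in $Q$, and $\log\|\zeta\|_1$ has a small bound that is uniform in $j$, $Q$, and $f$.

On the two upper rectangles, $x\ge\sigma(-2)$. The second identity gives the same conclusion, with $P_j^1$ in place of $P_j^0$ and masses $\alpha_ae^{-\eta_a}$ in place of $\alpha_a$.

The features $\phi_a$ do not depend on $j$, $Q$, or $f$, so one pruning serves all children. Build a range tree on the points $(\theta_a,\eta_a)$. Apply Lemma 7 to every canonical set twice, once for each kind of mass. This takes time $\tilde O(M)$.

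For each rectangle of $j$, collect the surviving items of its canonical sets. For each such item, place an atom at $\theta_a$ with mass
$$
\alpha'_a\frac{H_a(x)(1-x)}{\sigma(-\tilde g_j)}\quad\text{(lower rectangles)},\qquad
\alpha'_a\frac{H_a(x)\,x}{\sigma(\tilde g_j)}\quad\text{(upper rectangles)}.
$$
Lemma 7 and the replacements above show that the contribution of each canonical set to (6) is preserved with error $O(\gamma)$. All contributions are nonnegative, so the same holds for their sum. This gives the sketch for $j$ in time $\tilde O(n_j)$. Summing over children and classes gives $\tilde O(m+M)$. ∎

## E Proof of Theorem 5

Identities (1) and (2) follow from the definitions by conditioning on the vote of one node of the heavy path. That vote is independent of all voters outside its subtree.

**First pass.** We compute tables of order $m_I$ for $A_I^{yz}$ and $D_I$. We also compute tables of order $n_k$ for $P_k^y$, at the top node $k$ of each heavy path. At a voter, $P^1=\sigma(\theta)$ and $P^0=\sigma(-\theta)$. By Lemma 2(a), each table needs only $\tilde O(m_I)$ or $\tilde O(n_k)$ values. Except at segments with one node, (1) supplies each value in small time.

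Consider a segment with one node. Its light children are tops of heavy paths, so their tables are available. If the node is weighted, let $q$ be its quota, $w_h$ the weight of its heavy child, and $S$ the weighted total of its light children. Then
$$
A^{1z}=\Pr[S\ge q-zw_h],\qquad A^{0z}=\Pr[S<q-zw_h],\qquad D=\sum_{t=q-w_h}^{q-1}\Pr[S=t],
$$
and Lemma 4(a) applies. If the node is explicit, sum over the votes of its children directly. This takes $2^\kappa\mathrm{poly}(\kappa)$ times a small time per value, and uses no subtraction.

**Second pass.** We compute sketches of order $m_I$ for $\mu_I^z$, and of order $n_k$ for $\mu_k$ at top nodes. At the root, use the unit mass at 0 for BPI, and Lemma 2(c) for SSPI.

On a path with $\ell\ge1$, we have $n_{k_1}=m_{I_0}+1$. Multiplying the sketch of $\mu_{k_1}$ by $P^z_{k_{\ell+1}}\in\mathcal P_1$ therefore gives the sketch of $\mu_{I_0}^z$. We then apply (2). The orders match because $m_I=m_{I'}+m_{I''}$ and $e_j^z\in\mathcal P_{m_{\{s\}}-n_j}$. At a weighted node,
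$$
e_j^z=\sum_{t=q-zw_h-w_j}^{q-zw_h-1}\Pr[S-w_jX_j=t],
$$
so $2W$ calls to Lemma 4(b) serve all the light children. At an explicit node, evaluate each $e_j^z$ directly at each atom.

After every step, prune with Lemma 2(b). Thus neither the number of atoms per unit of order nor the bit lengths grow from level to level. Finally, integrate the table of $D_{I_0}\in\mathcal P_{n_{k_1}}$ against the sketch of $\mu_{k_1}$. By Lemma 1, this approximates the power of the voter at the end of the path. Every voter ends exactly one heavy path.

**Error.** A path from the root meets $O(\log n)$ heavy paths, each with $O(\log n)$ levels of segments. So every chain of dependent steps has length $O(\log^2n)$.

A step of the first pass turns tables of error $\gamma\in[\delta,1/8]$ into tables of error $O(nB\gamma)$. Hence all tables have error at most
$$
\gamma^*=2^{-B}(nB)^{O(\log^2n)},
$$
provided this is at most $1/8$. A step of the second pass adds $O(n\gamma^*)$ to the error of a sketch. The outputs thus have error $O(n\gamma^*\log^2n)$.

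Take $B=\lceil C\log_2^3(n/\varepsilon)\rceil$ for a large constant $C$. Then $\gamma^*\le1/8$, and the final error is at most $\varepsilon/2$. This gives a factor in $[1-\varepsilon,1+\varepsilon]$.

**Time.** Each segment costs $2^\kappa\mathrm{poly}(\kappa)\,\tilde O(m_I)$, and each top node costs $\tilde O(n_k)$. A voter is counted in $O(\log^2n)$ of the numbers $m_I$, and in $O(\log n)$ of the numbers $n_k$ at top nodes. With our choice of $B$, the total is $n2^\kappa\mathrm{poly}(\kappa,W,\log(n/\varepsilon))$. ∎

## F Proof of Proposition 6

**(a)** With weights in binary, it is NP-complete to decide whether a given voter of a weighted voting game is ever critical [12, 17]. A relative approximation of either index decides this.

**(b)** Let the root require unanimity of $n/\kappa$ explicit nodes, each with $\kappa$ voters. Put $h=\lfloor(\kappa-1)/2\rfloor$. In each explicit node, single out one voter $i$, and let a coalition win exactly when it contains more than $h$ of the other voters. Then $i$ has no power.

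For any set $C$ of $h$ of those other voters, changing the single entry for $C\cup\{i\}$ to 1 preserves monotonicity and gives $i$ positive power. A correct algorithm must therefore read all $\frac n\kappa\binom{\kappa-1}{h}=\Omega(n2^\kappa/\kappa^{3/2})$ such entries.

**(c)** Take the alternating chain $X_1\wedge(X_2\vee(X_3\wedge\cdots))$. Starting from $1/2$, the winning probabilities of its suffixes arise by alternating the maps $p\mapsto p/2$ and $p\mapsto(1+p)/2$. So a suffix with $m$ voters wins with a probability in $[1/4,3/4]$ that is an odd multiple of $2^{-m}$.

For $i<n$, $\mathrm{BPI}_i$ is $2^{-(i-1)}$ times the winning or losing probability of the suffix with $n-i$ voters. It therefore has at least $n-i-1$ significant bits. Summing over $i$ gives $\Omega(n^2)$. ∎
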